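# Alternating Estimation for Binary Vector-valued Outputs: Near-minimax Rates with Gaussian Features and Moderate Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** For real vector-valued outputs, the benefit of correlated noise is well understood, and alternating minimization realizes it without knowing the noise covariance. We study the same question when only the signs of the $m$ outputs are observed. We assume independent standard Gaussian features for each label, unit-norm parameters in $\mathbb R^d$, and Gaussian noise whose variances lie in a fixed compact subset of $(0,1/2)$. The noise covariance is otherwise arbitrary and may be singular.

For the pooled model with $n\gtrsim(m^2+d)\log^2n$ samples, the minimax squared error is $d/(n\sum_j1/\ell_j)$ up to powers of $\log n$, where the $\ell_j$ are ridge $\ell_1$ Lewis weights of the covariance. The lower bound holds even if the covariance is known. A polynomial-time alternating algorithm attains the rate without knowing it, and the exponent of $m$ in its sample size cannot be lowered. Generalized estimating equations can be worse by a factor of nearly $m$, even with the true covariance. When each label has its own parameter and $n\gtrsim m(m+d)\log^2n$, the rate for label $j$ is $d\ell_j/n$, and the variance bound $1/2$ cannot be raised.

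## 1 Introduction

When several outputs are recorded for the same sample, their noise is usually correlated, and each output can be used to cancel part of the noise in the others. For linear models this idea goes back to Zellner [22]. Jain and Tewari [10] gave it a finite-sample form. In the pooled model with independent Gaussian features, alternating between the parameter and the noise covariance $\Sigma$ gives squared error about $d/(n\operatorname{tr}\Sigma^{-1})$ once $n$ is about $m+d$. This matches an oracle that knows $\Sigma$.

In multi-label classification and binary panel data, only the signs of the outputs are observed. This is the multivariate probit model [1], and the linear analysis does not carry over. The residuals are hidden, so they cannot be decorrelated. The likelihood is an $m$-dimensional orthant probability, so even the oracle's error has no evident formula.

We determine the oracle's error and attain it, both up to logarithmic factors. The summary below assumes independent standard Gaussian features, unit-norm parameters, and noise variances in a fixed compact subset of $(0,1/2)$.

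1. **The rate.** For $n\gtrsim(m^2+d)\log^2n$, the role of $\operatorname{tr}\Sigma^{-1}$ is played by $\mathcal I(\Sigma)=\sum_j1/\ell_j$, with $\ell_j$ as in Definition 1. A polynomial-time algorithm attains this rate with no dependence on the condition number of $\Sigma$ (Theorems 2 and 4). The gain $\mathcal I(\Sigma)/m$ can be of order $m$ but no larger, whereas for real outputs it is unbounded.
2. **The usual analogue of least squares can miss the gain.** For some $\Sigma$ with all correlations at most $1/2$, generalized estimating equations (GEE) lose a factor $m/\log^{3/2}m$ relative to $\mathcal I(\Sigma)$ (Theorem 6).
3. **Learning the covariance is more expensive.** In the worst case about $m^2$ samples are needed to match the oracle (Theorem 7), whereas about $m+d$ suffice for real outputs.
4. **Each weight is a minimax risk.** In seemingly unrelated regressions (SUR) with $n\gtrsim m(m+d)\log^2n$, the rate for task $j$ is $d\ell_j/n$. This fails if variances above $1/2$ are allowed (Theorems 8 and 9).

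**Related work.** The closest work is [10]. Chen and Banerjee extended it to structured parameters [4] and removed resampling [5], again for real outputs.

The multivariate probit model is commonly fitted by simulation [6], by GEE [15], or by two-stage methods that estimate the coefficients as if the labels were independent [3]. Chaganty and Joe [2] found GEE highly efficient in the binary models they examined. Dabeer and Masry [8] studied estimation from dithered bits under dependent noise. For a single label, finite-sample rates appear in [12]. We know of no earlier matching bounds, for growing $m$, in terms of a general $\Sigma$.

Several ingredients are borrowed. Lewis weights are due to Lewis [14], the contraction argument for them is from Cohen and Peng [7], and they are used for classification coresets in [16]. Inverse-density weighting of a binary response is Lewbel's special regressor method [13]. Comparing a bit with a prediction made from other bits appears in sign-of-innovations filtering [18] and classifier chains [17]. We also use leverage trimming in the style of [9] and the small-ball method [11].

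**Notation.** $\phi$ and $\Phi$ are the standard normal density and distribution function. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_A^2=v^TAv$. The Hellinger distance is $H(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$. It satisfies $H^2/2\le\mathrm{TV}\le H$, and $H^2$ is subadditive over products. Constants $C,c>0$ may change between lines and depend at most on $\sigma$ below.

## 2 Alternating Estimation for the Pooled Model

We observe $n$ independent copies $(X_i,y_i)$ of
$$y=\operatorname{sign}(Xw_*-\eta)\in\{\pm1\}^m,\qquad\eta\sim\mathcal N(0,\Sigma),\qquad\|w_*\|=1.\tag{1}$$
The rows $x_j$ of $X$ are i.i.d. $\mathcal N(0,I_d)$, independent of $\eta$, and $d\ge2$. We subtract the noise so that $\eta_j$ can be read as a threshold. The upper bounds assume
$$0<\alpha\le\Sigma_{jj}\le\sigma^2<1/2\quad\text{for all }j,\tag{2}$$
where $\sigma$ is known.

**Definition 1.** Let $\Sigma\succeq0$ have positive diagonal, and write $\Sigma_{jk}=\langle a_j,a_k\rangle$ with $a_j\in\mathbb R^m$. For $s\in(0,\infty)^m$, define $F_j(s)>0$ by
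$$F_j(s)^2=\min_\beta\Big\{\operatorname{Var}(\eta_j-\beta^T\eta)+\sum_ks_k\beta_k^2\Big\}=a_j^T\Big(I+\sum_k\frac{a_ka_k^T}{s_k}\Big)^{-1}a_j.\tag{3}$$
The *Lewis weights* $\ell$ of $\Sigma$ are the unique solution of $F(\ell)=\ell$ (Lemma 13). We set $\mathcal I=\mathcal I(\Sigma)=\sum_j1/\ell_j$.

The fixed point has a simple interpretation. If $\eta_j$ can be guessed to within $s_j$, then the bit $y_j$ can be turned into an unbiased measurement of $\eta_j$ with *variance* about $s_j$. Such measurements, taken together, allow $\eta_j$ to be guessed to within $F_j(s)$.

Our algorithm runs this loop. Its *state* consists of a unit vector $w$, scales $s_j\in(0,1]$, and guesses $\mu_j$, which are functions of a sample. Let $\bar\mu_j$ be $\mu_j$ clipped to $[-B_j,B_j]$, where $B_j=\sqrt{2\log(e/s_j)}$. Define
$$\nu_j=\frac{\operatorname{sign}(\langle x_j,w\rangle-\bar\mu_j)-y_j}{2\phi(\langle x_j,w\rangle)},\qquad z_j=\bar\mu_j+\nu_j,\qquad x_j^\perp=(I-ww^T)x_j.\tag{4}$$
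We call $z_j$ a *pseudo-response*. With sufficiently large constants $C_1,C_2,C_3$, set
$$T=\lceil\log_2\log_2n\rceil,\quad N=\Big\lfloor\frac n{2T+2}\Big\rfloor,\quad\kappa=C_1\sqrt{\log n},\quad r=C_2\sqrt{\frac{d+\log n}{Nm}},\quad h=\frac{250m\log n}N.$$

**Algorithm 1.**

1. Split the data into $2T+2$ batches of size $N$. Assign each label independently and uniformly to one of $G=T+1$ cyclically ordered groups. Let $S(j)$ be the group preceding that of $j$.
2. Let $w_0$ be the normalization of $\sum_{i,j}y_{ij}x_{ij}$ over the first batch. Set $\mu_j=0$ and $s_j=1$.
3. For $t=0,\dots,T$, evaluate (4) on a fresh batch, using $w_t$ and the current $\mu,s$, and perform Steps 4–6.
4. *Parameter step.* Let $w_{t+1}$ be the normalization of
$$\tilde w=w_t-\frac1N\sum_i\frac{\sum_js_j^{-1}\nu_{ij}x_{ij}^\perp}{\sum_js_j^{-1}}.$$
If $\|w_{t+1}-w_0\|>2r$, replace $w_{t+1}$ by $w_0$. If $t=T$, output $\hat w=w_{T+1}$ and stop.
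5. *Covariance step.* For each $j$, put $f_i=(z_{ik})_{k\in S(j)}$, $R=\kappa\operatorname{diag}(s_k)_{k\in S(j)}$ and $A=R+\frac1N\sum_{i\in\mathcal K}f_if_i^T$, where $\mathcal K$ is initially the whole batch. While some $i\in\mathcal K$ has $f_i^TA^{-1}f_i>Nh$, delete it and update $A$. Then set $\hat\beta_j=A^{-1}\frac1N\sum_{i\in\mathcal K}f_iz_{ij}$.
6. *Calibration step.* Let $\mu_j^+=\hat\beta_j^Tz_{S(j)}$, where $z$ is the function (4) of the current state. On another fresh batch, let $\hat p_j$ be the frequency of $y_j\ne\operatorname{sign}(\langle x_j,w_{t+1}\rangle-\mu_j^+)$. Set
$$s_j^+=C_3\big(\hat p_j+\|\hat\beta_j\|_R+N^{-1}\log n\big).$$
If $s_j^+\ge1$, reset $(\mu_j^+,s_j^+)$ to $(0,1)$. The next state is $(w_{t+1},\mu^+,s^+)$.

Guesses are evaluated layer by layer from the stored states, so the algorithm uses polynomially many real arithmetic operations. In round $t$, the guess $\mu_j$ involves only the $t$ groups preceding that of $j$. Since $t<G$, **a guess never depends on its own group**.

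**Theorem 2.** *Assume (1) and (2), and let $n\ge C\alpha^{-1}(m^2+d)\log^2n$. Then the output of Algorithm 1 satisfies*
$$\mathbb E\|\hat w-w_*\|^2\le\frac{Cd\log^3n}{n\,\mathcal I(\Sigma)}.$$
*If $\Sigma$ is known, the same bound is attainable for $n\ge C\alpha^{-1}(m+d)\log^2n$.*

The proof rests on the analysis of one round. For a state with vector $w$, put $\gamma=1/\langle w,w_*\rangle$ and $\Delta=\gamma w_*-w$, so that $\Delta\perp w$. When $\gamma>0$,
$$y_j=\operatorname{sign}(\langle x_j,w\rangle-\vartheta_j),\qquad\vartheta_j=\gamma\eta_j-\langle x_j,\Delta\rangle.\tag{5}$$
Call the state *valid* if $\|w-w_*\|\le3r$ and, for all $j$, we have $s_j\ge1/N$ and $\mathbb E(\vartheta_j-\mu_j)^2\le s_j^2$.

**Lemma 3.** *Under the hypotheses of Theorem 2, suppose that $\|w_0-w_*\|\le r$ and that round $t$ starts in a valid state. Conditionally on the past,*
$$\mathbb E\|w_{t+1}-w_*\|^2\le\frac{G\kappa d}{N\sum_js_j^{-1}}.\tag{6}$$
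*If $t<T$, there is an event $\mathcal E$ of probability at least $1-n^{-15}$ on which the next state is valid. Moreover, for every $j$ and every fixed $\beta$, with $S=S(j)$,*
$$\mathbb E[(s_j^+)^21_{\mathcal E}]\le C\Big[\operatorname{Var}(\eta_j-\beta^T\eta_S)+\kappa\sum_{k\in S}s_k\beta_k^2+\kappa hs_j+\mathbb E\|w_{t+1}-w_*\|^2+r^4+\frac{\log^2n}{N^2}\Big].\tag{7}$$

### 2.1 A Matching Lower Bound

**Theorem 4.** *Let $\Sigma\succeq0$ have positive diagonal, and let $n\ge d$. In model (1), every estimator, even one that knows $\Sigma$, satisfies*
$$\sup_{\|w_*\|=1}\mathbb E\|\hat w-w_*\|^2\ge\frac{c\,d}{n\,\mathcal I\log^4(n\mathcal I)}.$$

Under the hypotheses of Theorem 2 we have $\mathcal I\le n^2$, so the two bounds differ by at most $C\log^7n$. Theorem 4 follows from an information inequality for a single sample.

**Lemma 5.** *Let $\eta$ be Gaussian with any mean and with covariance $\Sigma$ having positive diagonal. For unit vectors $W=(w^1,\dots,w^m)$, let $P_W$ be the law of $(X,y)$ when $y_j=\operatorname{sign}(\langle x_j,w^j\rangle-\eta_j)$. Suppose $W$ and $W'$ agree outside a set $U$ of labels, and $\|w^j-w'^j\|\le\delta\le1/2$ on $U$. Then*
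$$H^2(P_W,P_{W'})\le C\delta^2\log^4(m/\delta)\sum_{j\in U}1/\ell_j.$$

To prove it, we replace each bit by Gaussian measurements that continue until the sign is clear. This experiment has an explicit Fisher information, involving random precisions with very heavy tails. Lemma 16 bounds that information in terms of the Lewis weights.

### 2.2 Examples and Comparison with GEE

Step 2 ignores correlation and has squared error of order $d/(Nm)$, so $\mathcal I/m$ measures the gain. For exchangeable $\Sigma$ with eigenvalues $\lambda_k$, Lemma 13 shows that the common weight solves $m\ell=\sum_k\lambda_k/(\lambda_k+\ell)$. It also gives $\mathcal I\ge m^2/\operatorname{rank}\Sigma$ in general. Up to constants, for $m\ge2$:

| Noise covariance | Gain for real outputs | Gain $\mathcal I/m$ for signs |
|---|---|---|
| $\frac14[(1-\epsilon^2)\mathbf 1\mathbf 1^T+\epsilon^2I]$ | $1/\epsilon^2$ | $\min(1/\epsilon,m)$ |
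| $\frac14(I-\mathbf 1\mathbf 1^T/m)$ | infinite | $1$ |
| rank $k<m$ | infinite | at least $m/k$ |

GEE is the standard binary counterpart of generalized least squares. It solves a weighted equation that is linear in $y_i-\mathbb E_w[y_i\mid X_i]$. Let $V=\operatorname{Cov}(y\mid X)$, and let $D$ be the derivative of $\mathbb E_w[y\mid X]$ in the directions tangent to the sphere at $w_*$. By the matrix Cauchy–Schwarz inequality, the sandwich covariance of any such estimator is at least $(n\,\mathbb E[D^TV^{-1}D])^{-1}$.

The tangent components of $X$ are independent of $Xw_*$, so
$$\mathbb E[D^TV^{-1}D]=\mathcal I_{\rm GEE}\,I_{d-1},\qquad\mathcal I_{\rm GEE}=\sum_j\mathbb E[\dot m_j^2(V^{-1})_{jj}],$$
where $\dot m_j$ is the derivative of $\mathbb E[y_j\mid X]$ in $\langle x_j,w_*\rangle$. Thus the asymptotic squared error of GEE is at least $(d-1)/(n\mathcal I_{\rm GEE})$.

**Theorem 6.** *Let $m\ge2$. If $\Sigma_{jj}=1/4$ for all $j$ and all correlations are at most $1/2$ in absolute value, then $\mathcal I_{\rm GEE}\le Cm\sqrt{\log m}$. Some such $\Sigma$ has $\mathcal I(\Sigma)\ge cm^2/\log m$.*

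### 2.3 The Cost of an Unknown Covariance

**Theorem 7.** *Let $m=2pq\ge C$ for integers $p\ge q\ge1$, and let $d\le n\le m^2/(4q^2)$. For every estimator in model (1), there are a unit $w_*$ and a $\Sigma$ with diagonal in $[1/16,1/8]$ such that*
$$\mathbb E\|\hat w-w_*\|^2\ge\frac{c\,q}{\log^4m}\cdot\frac d{n\,\mathcal I(\Sigma)}.$$

Take $q$ to be a small power of $m$. With $n=m^{2-\epsilon}$ and $d\le m$, the oracle attains the rate by Theorem 2, while every estimator that is not given $\Sigma$ misses it by a power of $m$ for some $\Sigma$.

## 3 Alternating Estimation for SUR

Now each label has its own unit vector, so that $y_j=\operatorname{sign}(\langle x_j,w_*^j\rangle-\eta_j)$. Features and noise are as in (1). The tasks are linked only through their noise.

**Algorithm 2** keeps one vector $w_t^j$ per label and uses it in (4) and Step 6. Steps 2 and 4 are run separately for each label, with the sums over labels restricted to that label and with $r=C_2\sqrt{(d+\log n)/N}$. Everything else is as in Algorithm 1.

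**Theorem 8.** *Assume (2), and let $n\ge C\alpha^{-1}m(m+d)\log^2n$. For every $j$, Algorithm 2 satisfies*
$$\mathbb E\|\hat w^j-w_*^j\|^2\le\frac{Cd\,\ell_j\log^3n}n.$$
*Conversely, every estimator of $w_*^j$ has worst-case risk at least $cd\ell_j/(n\log^4n)$, even if it knows $\Sigma$ and the parameters of all other tasks.*

So $\ell_j$ replaces the conditional variance $1/(\Sigma^{-1})_{jj}$ that governs real outputs [10]. The constant $1/2$ in (2) cannot be increased in this theorem.

**Theorem 9.** *Fix $\sigma^2>1/2$. For infinitely many $m$ there is a $\Sigma$ with all diagonal entries $\sigma^2$ and the following property. In the SUR model with $d=2$ and $n=m^3$, every estimator of $w_*^1$, even one that knows $\Sigma$, has worst-case risk at least $m^{c}\ell_1/n$.*

## 4 Conclusions

With independent Gaussian features and moderate noise, the Lewis weights of $\Sigma$ determine the value of noise correlation for binary outputs, and an alternating algorithm realizes that value. We have not optimized the logarithmic factors. The rate for variances of $1/2$ or more remains open, as does the case of features that are dependent across labels.

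## A High-dimensional Setting

Suppose that $w_*$ in (1) has at most $d_0$ nonzero entries, with $d_0$ known, and put $\bar d=d_0\log(nd)$. We make three changes to Algorithm 1. We use $\bar d$ in place of $d$ in $r$. We replace the average in Step 4 by the coordinatewise median of $\lceil C\log(nd)\rceil$ block averages. In Steps 2 and 4, we keep only the $d_0$ entries of largest magnitude before normalizing.

**Theorem 10.** *With these changes, Theorem 2 holds with $\bar d$ in place of $d$.*

*Proof.* In Appendix C, the dimension enters only through the bound on $\|w_0-w_*\|$ and through (6). If $v_*$ is $d_0$-sparse, thresholding $v$ leaves a Euclidean error of at most $C\sqrt{d_0}\|v-v_*\|_\infty$. Normalizing multiplies the error by at most $2/\|v_*\|$.

In Step 2, the average is w.p. $\ge1-e^{-cN}$ a multiple of $w_*$ of length at least $1/2$, plus Gaussian noise with coordinate variances at most $1/(Nm)$. Hence $\|w_0-w_*\|\le r$ w.p. $\ge1-n^{-15}$.

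In Step 4, each sample gives an unbiased estimate of $\gamma w_*$ with coordinate variances at most $G\kappa/\sum_js_j^{-1}$, by (12). Apply Chebyshev's inequality to each block and Hoeffding's inequality to the medians. W.p. $\ge1-n^{-20}$, the squared $\ell_\infty$ error is at most $CG\kappa\log(nd)/(N\sum_js_j^{-1})$. Since $\sum_js_j^{-1}\le mN$, the failure event is negligible, and (6) holds with $C\bar d$ in place of $d$. $\square$

## B Technical Lemmas

**Lemma 11** (Matrix Chernoff bounds [20]). *Let $Y$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $L$. If $\mathbb EY=I$, then $\mathbb P(\lambda_{\min}(Y)\le1/2)\le me^{-1/(8L)}$. If $L=1$ and $\|\mathbb EY\|\le\mu$, then $\mathbb P(\|Y\|\ge x)\le m(e\mu/x)^x$ for $x\ge e\mu$.*

**Lemma 12** (Assouad; Theorem 2.12 of [21]). *Let $d\epsilon^2\le1$ and $w_v=(\sqrt{1-(d-1)\epsilon^2},\epsilon v)$ for $v\in\{\pm1\}^{d-1}$. Suppose $\mathrm{TV}(P_v,P_{v'})\le3/4$ whenever $v$ and $v'$ differ in one coordinate. Then every estimator has $\max_v\mathbb E_{P_v}\|\hat w-w_v\|^2\ge(d-1)\epsilon^2/8$.*

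**Lemma 13.** *The map $F$ has a unique fixed point $\ell$. With $L=\operatorname{diag}(\ell)$:*

1. *For $K\ge1$, $F(s)\le Ks$ implies $\ell\le K^2s$, and $F(s)\ge s/K$ implies $\ell\ge s/K^2$.*
2. *$1/\ell_j=1+[(\Sigma+L)^{-1}]_{jj}$. Hence $\ell_j<1$ and $\sum_j\ell_j=\operatorname{tr}\Sigma(\Sigma+L)^{-1}\le\operatorname{rank}\Sigma$.*
3. *Under (2), $\ell_j^2\ge\alpha/(2\mathcal I)$ and $\ell_j\ge\alpha/(2m)$.*

*Proof.* By (3), $F$ is monotone and $F(\lambda s)\le\sqrt\lambda F(s)$ for $\lambda\ge1$. So $F$ is a $\frac12$-contraction for the complete metric $\|\log s-\log s'\|_\infty$, and has a unique fixed point.

If $F(s)\le Ks$ and $\lambda=\max_j\ell_j/s_j>1$, then $\ell=F(\ell)\le\sqrt\lambda Ks$, so $\lambda\le K^2$. The reverse comparison follows in the same way from $\max_js_j/\ell_j$.

The error covariance for predicting $\eta$ from $\eta+\mathcal N(0,L)$ is $L-L(\Sigma+L)^{-1}L$. Its diagonal entries are $F_j(\ell)^2=\ell_j^2$, which gives the identity in part 2. Multiplying it by $\ell_j$ and summing gives the trace formula.

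Finally, (3) gives $\ell_j^2\ge\Sigma_{jj}/(1+\sum_k\Sigma_{kk}/\ell_k)\ge\alpha/(2\mathcal I)$. The last claim follows from $\mathcal I\le m/\min_j\ell_j$. $\square$

Below we write $M=I+\sum_ka_ka_k^T/\ell_k$, so that $a_j^TM^{-1}a_j=\ell_j^2$.

**Lemma 14.** *Assume (2), and let $\lambda_*=CG\log^2n$ with $C$ large and $n\ge m$. W.p. $\ge1-n^{-15}$ over the groups, for all $j$ and all $\lambda\ge\lambda_*$,*
$$\min_\beta\Big\{\operatorname{Var}(\eta_j-\beta^T\eta_{S(j)})+\lambda\sum_{k\in S(j)}\ell_k\beta_k^2\Big\}\le2G\lambda\ell_j^2.$$

*Proof.* For a group $S$, let $Y=\lambda_*I+\sum_{k\in S}a_ka_k^T/\ell_k$. We have $\mathbb EY\succeq M/G$ and $\mathbb EY\succeq\lambda_*I$. Therefore
$$a_k^T(\mathbb EY)^{-1}a_k/\ell_k\le\min\{G\ell_k,\,1/(\lambda_*\ell_k)\}\le\sqrt{G/\lambda_*}.$$
Whiten by $\mathbb EY$, split the deterministic summand into small pieces, and apply Lemma 11. With the stated probability, $Y\succeq M/(2G)$ for every group. The minimum in the statement equals $\lambda a_j^T(\lambda I+\sum_{k\in S(j)}a_ka_k^T/\ell_k)^{-1}a_j$, and the bound follows. $\square$

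**Lemma 15.** *Under the hypotheses of Theorem 2, consider a valid state and put $\xi_j=z_j-\gamma\eta_j$. Fix a group, and let $\mathcal F$ be generated by $\eta$ and the features of all other groups. Given $\mathcal F$, the pairs $(\xi_j,\nu_jx_j^\perp)$ in this group are independent with mean $(0,-\Delta)$. Moreover, for every unit vector $v$,*
$$\mathbb E\xi_j^2\le\kappa s_j,\qquad\mathbb E[\nu_j^2\langle v,x_j^\perp\rangle^2]\le\kappa s_j.$$

*Proof.* Each $\mu_j$ is $\mathcal F$-measurable, so given $\mathcal F$ the $j$th pair is a function of $x_j$. This proves independence. We now drop the index $j$.

The variable $u=\langle x,w\rangle$ is independent of $(\mathcal F,x^\perp)$. By (5), $\nu$ vanishes unless $u$ lies between $\bar\mu$ and $\vartheta$. Integrating over $u$ gives
$$\mathbb E_u\nu=\vartheta-\bar\mu,\qquad\mathbb E_u\nu^2=\sqrt{2\pi}\,\Big|\int_{\bar\mu}^{\vartheta}e^{u^2/2}du\Big|.$$
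Averaging the first identity over $x^\perp$, with and without the factor $x^\perp$, gives both means.

Let $\bar\vartheta$ be $\vartheta$ clipped to $[-B,B]$, and let $b=|\vartheta-\mu|\ge|\bar\vartheta-\bar\mu|$. We split the integral at $\bar\vartheta$.

- If $b\le1/B$, then $u^2/2\le\vartheta^2/2+1$ between $\bar\mu$ and $\bar\vartheta$. This part is at most $3be^{\vartheta^2/2}\le2(se^{\vartheta^2}+b^2/s)$.
- If $b>1/B$, the same part is at most $be^{B^2/2}\le3Bb^2/s$.
- The part between $\bar\vartheta$ and $\vartheta$ occurs only if $|\vartheta|>B\ge1$. It is then at most $e^{\vartheta^2/2}\le se^{\vartheta^2}$.

Hence
$$\mathbb E_u\nu^2\le CB\big(se^{\vartheta^2}+(\vartheta-\mu)^2/s\big),\qquad B\le C\sqrt{\log n}.\tag{8}$$

Since $r$ is small, $\vartheta$ is a centered Gaussian with variance at most $(\sigma^2+1/2)/2<1/2$. By Hölder's inequality, $\mathbb E[e^{\vartheta^2}(1+\langle v,x^\perp\rangle^2)]\le C$. Also $\gamma\eta-\mu$ is independent of $x^\perp$, so
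$$\mathbb E[(\vartheta-\mu)^2\langle v,x^\perp\rangle^2]\le\mathbb E(\gamma\eta-\mu)^2+3\|\Delta\|^2\le3s^2.$$
Both bounds now follow from (8) and $\mathbb E\xi^2=\mathbb E\operatorname{Var}(\nu\mid\mathcal F)\le\mathbb E\nu^2$. $\square$

The next lemma is the main step in the lower bounds.

**Lemma 16.** *Let $K\ge1$, and let $J\ge\log(2m)$ be an integer. Let $\Pi=\operatorname{diag}(\pi_k)$ have independent entries in $\{1,4,\dots,4^J\}$, with $\mathbb P(\pi_k>x)\le K/\sqrt x$ for all $x>0$. Then*
$$\mathbb E[(\Sigma+\Pi^{-1})^{-1}]_{jj}\le CK^2J^3/\ell_j.$$

*Proof.* Define $q$ by $1/q=a_j^T(I+\sum_{k\ne j}\pi_ka_ka_k^T)^{-1}a_j$. It is independent of $\pi_j$. By the Schur complement formula,
$$[(\Sigma+\Pi^{-1})^{-1}]_{jj}=\frac1{1/q+1/\pi_j}\le\min(q,\pi_j)\le1+\sum_{i=1}^J4^i\,1\{\pi_j>4^{i-1}\}\,1\{q>4^{i-1}\}.$$
So it suffices to show that $\mathbb P(q>x)\le CKJ^2/(\ell_j\sqrt x)$. This is trivial for $x<10K^2/\ell_j^2$. For larger $x$ it follows from
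$$\mathbb P(\ell_j^2q>10\lambda^2)\le CJ^2\theta\qquad\text{for }\lambda\ge K,\ \theta=K/\lambda.\tag{9}$$

*Reduction to a test vector.* The vectors $b_k=M^{-1/2}a_k/\ell_k$ have unit length and satisfy $\sum_k\ell_kb_kb_k^T\preceq I$. Put $\omega_k=\pi_k\ell_k^2/\lambda^2$. Applying Cauchy–Schwarz to $\langle a_j,M^{-1/2}v\rangle$ gives, for every $v$,
$$\ell_j^2q\le\frac{\|v\|^2+\lambda^2\sum_k\omega_k\langle b_k,v\rangle^2}{\langle b_j,v\rangle^2}.\tag{10}$$
The right side is at most $10\lambda^2$ whenever $\|v-b_j\|^2+\sum_k\omega_k\langle b_k,v\rangle^2\le1/4$.

We have $\omega_k\le4^J$ and $\mathbb P(\omega_k>x)\le\theta\ell_k/\sqrt x$. Comparing tails on $(0,1)$ and on each $[4^{i-1},4^i)$, we may couple so that
$$\omega_k\le\delta_{0k}+\sum_{i=1}^J4^i\delta_{ik}.$$
Here all the $\delta_{ik}$ are independent. The variable $\delta_{0k}$ has the law of $\min(\omega_k,1)$, and for $i\ge1$, $\delta_{ik}$ is Bernoulli with mean $\theta_i\ell_k$, where $\theta_i=2^{1-i}\theta$.

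Let $W_i=\sum_k\delta_{ik}b_kb_k^T$. Then $\mathbb EW_0\preceq2\theta I$, and $\mathbb EW_i\preceq\theta_iI$ for $i\ge1$. Put $\Lambda=20J$ and $V_i=W_i1\{\|W_i\|\le\Lambda\}$. By Lemma 11, $V_i=W_i$ for all $i$ w.p. $\ge1-\theta$.

*Construction.* We correct $b_j$ one scale at a time, from the lowest precision to the highest:
$$v_0=b_j,\qquad v_i=(I-W_i)v_{i-1},\qquad v=v_J.$$
For $i\ge1$ we have $\mathbb EW_i^2\preceq\mathbb EW_i+(\mathbb EW_i)^2$. Hence $\mathbb E(I-W_i)^2\preceq I$ and $\mathbb EW_i^2\preceq2\theta_iI$. Since $W_i$ is independent of $v_{i-1}$,
$$\mathbb E\|v_i\|^2\le1,\qquad\mathbb E\|W_iv_{i-1}\|^2\le2\theta_i,\qquad\mathbb E\|v_l-v_{i-1}\|^2\le25\theta_i\quad(l\ge i).\tag{11}$$
The last bound uses the triangle inequality in $L^2$ and a geometric sum.

*The correction at scale $i$.* When $\delta_{ik}=1$, we have $\langle b_k,v_i\rangle=-\langle b_k,(W_i-\delta_{ik}b_kb_k^T)v_{i-1}\rangle$. The right side is independent of $\delta_{ik}$. Therefore
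$$\mathbb E\,v_i^TW_iv_i=\theta_i\sum_k\ell_k\,\mathbb E\big(\langle b_k,W_iv_{i-1}\rangle-\delta_{ik}\langle b_k,v_{i-1}\rangle\big)^2\le2\theta_i(2\theta_i+\theta_i)=6\theta_i^2.$$

*Later corrections.* For $l>i\ge1$,
$$\begin{aligned}\mathbb E\|W_lv_{l-1}\|_{V_i}^2&\overset{\zeta_1}\le\Lambda\theta_l^2+\theta_l\sum_k\ell_k\,\mathbb E\big[(b_k^TV_ib_k)\langle b_k,v_{l-1}\rangle^2\big]\\&\overset{\zeta_2}\le\Lambda\theta_l^2+2\theta_l(\theta_i+25\Lambda\theta_i)\le C\Lambda\theta_l\theta_i.\end{aligned}$$
Here $\zeta_1$ splits $W_l$ into its mean and its independent fluctuations. For $\zeta_2$, write $v_{l-1}=v_{i-1}+(v_{l-1}-v_{i-1})$. The first term is independent of $V_i$, and $\mathbb E\,b_k^TV_ib_k\le\theta_i$. For the second, use $\|V_i\|\le\Lambda$ and (11).

Since $v=v_i-\sum_{l>i}W_lv_{l-1}$, another geometric sum gives $4^i\,\mathbb E\,v^TV_iv\le C\Lambda4^i\theta_i^2\le C\Lambda\theta^2$. Also $\mathbb E\,v^TV_0v\le4\theta+50\Lambda\theta$ by (11). Altogether,
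$$\mathbb E\Big[\|v-b_j\|^2+\sum_{i=0}^J4^iv^TV_iv\Big]\le CJ^2\theta.$$
Markov's inequality and (10) now give (9). $\square$

## C Proofs of Claims from Section 2

*Proof of Theorem 2.* The sample size condition and Lemma 13 ensure that $r$ is smaller than any prescribed constant, and that for all $j$,
$$\max\{h,\ r^2,\ N^{-1}\log n\}\le\ell_j,\qquad d/(N\mathcal I)\le\ell_j^2.$$

Consider the average of $y_{ij}x_{ij}$ in Step 2. Its component along $w_*$ is an average of $N$ independent sub-Gaussian variables with mean at least $\sqrt{2/\pi}/\sqrt{3/2}>0.6$. So this component is at least $1/2$ w.p. $\ge1-e^{-cN}$. The orthogonal component is $\mathcal N(0,I_{d-1}/(Nm))$. Hence $\|w_0-w_*\|\le r$ w.p. $\ge1-n^{-15}$.

Condition on such a $w_0$ and on groups satisfying Lemma 14. The initial state is valid. Let $\mathcal E_t$ be the intersection of the events of Lemma 3 over the rounds before $t$, and define the numbers
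$$\lambda_t=\max\Big\{\lambda_*,\ \max_j\mathbb E[s_j^{(t)}1_{\mathcal E_t}]/\ell_j\Big\}.$$
By Cauchy–Schwarz, $1/\sum_js_j^{-1}\le\mathcal I^{-2}\sum_js_j/\ell_j^2$. Thus (6) gives
$$\mathbb E[\|w_{t+1}-w_*\|^21_{\mathcal E_t}]\le\frac{G\kappa d\lambda_t}{N\mathcal I}\le G\kappa\lambda_t\ell_j^2.$$

Apply (7) with the minimizer $\beta$ of Lemma 14 for $\lambda=\lambda_t$. This $\beta$ is deterministic, so we may average over the past to obtain
$$\mathbb E[(s_j^{(t+1)})^21_{\mathcal E_{t+1}}]\le CG\kappa\lambda_t\ell_j^2\le\lambda_*\lambda_t\ell_j^2,$$
provided the constant in $\lambda_*$ is large enough. Hence $\lambda_{t+1}/\lambda_*\le(\lambda_t/\lambda_*)^{1/2}$. Since $\lambda_0/\lambda_*\le n$, we get $\lambda_T\le2\lambda_*$.

The final error is therefore at most
$$\frac{2G\kappa d\lambda_*}{N\mathcal I}\le\frac{CG^3d\log^{5/2}n}{n\mathcal I}\le\frac{Cd\log^3n}{n\mathcal I}.$$
The excluded events add at most $Cn^{-14}$, which is negligible because $\mathcal I\le2m^2/\alpha\le n^2$.

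If $\Sigma$ is known, let $\hat\beta_j$ in Step 5 be the exact minimizer of $\operatorname{Var}(\eta_j-\beta^T\eta_{S(j)})+\|\beta\|_R^2$. Then (13) below, and hence (7), holds without the term $\kappa hs_j$. The remaining requirements on $N$ hold when $n\ge C\alpha^{-1}(m+d)\log^2n$. $\square$

*Proof of Lemma 3.* **Parameter step.** By Lemma 15, the vectors $\nu_jx_j^\perp+\Delta$ are centered, and they are uncorrelated within each group. Cauchy–Schwarz across the $G$ groups gives, for unit $v$,
$$\mathbb E\Big\langle v,\sum_js_j^{-1}(\nu_jx_j^\perp+\Delta)\Big\rangle^2\le G\kappa\sum_js_j^{-1}.\tag{12}$$
So $\mathbb E\tilde w=w_t+\Delta=\gamma w_*$, and $\mathbb E\|\tilde w-\gamma w_*\|^2$ is at most the right side of (6).

Both vectors have length at least one, so normalizing does not increase their distance. A reset occurs only when the error exceeds $r\ge\|w_0-w_*\|$, so it does not increase the error either. This proves (6), and also $\|w_{t+1}-w_*\|\le3r$.

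**Covariance step.** Fix $j$. Write $\bar\eta=\gamma\eta$, $\bar\Sigma=\operatorname{Cov}(\bar\eta_S)$ and
$$\mathcal R(\beta)=\operatorname{Var}(\bar\eta_j-\beta^T\bar\eta_S)+\|\beta\|_R^2.$$
By Lemma 15, $f=\bar\eta_S+\xi_S$, where $\xi_S$ is uncorrelated with $\eta$ and $\mathbb E\xi_S\xi_S^T\preceq R$.

First, few samples are deleted. Since $\mathbb Ef^TR^{-1}f\le2mN\le n^2$, Markov's inequality shows that initially $\log\det(R^{-1}A)\le23m\log n$ w.p. $\ge1-n^{-20}$. Each deletion lowers this nonnegative quantity by at least $h$. So there are at most $N/10$ deletions.

Next, we bound $A$ from below. Suppose $\|b\|_{\bar\Sigma}=1$ and $\|b\|_R^2\le1/100$. Then
$$\mathbb P(|b^Tf|\ge1/4)\ge\mathbb P(|\mathcal N(0,1)|\ge3/4)-0.04\ge0.4.$$
The sets $\{f:|b^Tf|\ge1/4\}$ have VC dimension $O(m)$, and $N\ge Cm$. By the VC inequality, w.p. $\ge1-e^{-cN}$ their empirical frequencies are all within $0.1$ of their probabilities. For each such $b$, at least $0.2N$ retained samples then lie in the set, so $\|b\|_A^2\ge1/80$. For the other $b$, use $A\succeq R$. We conclude that $\bar\Sigma+R\preceq101A$.

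Finally, fix $\beta$ and put $e_i=\bar\eta_{ij}-\beta^Tf_i$. Then
$$\hat\beta_j-\beta=A^{-1}\Big(\frac1N\sum_{i\in\mathcal K}f_ie_i-R\beta\Big)+A^{-1}\frac1N\sum_{i\in\mathcal K}f_i\xi_{ij}.$$
By Cauchy–Schwarz, the first term has squared $A$-norm at most $\frac1N\sum_ie_i^2+\|\beta\|_R^2$, whose expectation is at most $2\mathcal R(\beta)$.

For the second term, condition on all the noise vectors and on all features outside the group of $j$. This fixes the $f_i$, $\mathcal K$ and $A$, and leaves the $\xi_{ij}$ independent and centered. So its expected squared $A$-norm is
$$N^{-2}\,\mathbb E\sum_{i\in\mathcal K}f_i^TA^{-1}f_i\,\xi_{ij}^2\le h\kappa s_j.$$
Let $\mathcal E$ be contained in the events above for all $j$. We have shown that
$$\mathbb E[\mathcal R(\hat\beta_j)1_{\mathcal E}]\le C\mathcal R(\beta)+C\kappa hs_j.\tag{13}$$

**Calibration step.** Condition on $w_{t+1}$ and $\hat\beta_j$, and define $\gamma^+,\Delta^+,\vartheta^+$ from $w_{t+1}$ as in (5). The variable $g=\vartheta_j^+-\hat\beta_j^T\bar\eta_S$ is a centered Gaussian. Let $\rho$ be its standard deviation, and let $b=\|\hat\beta_j\|_R$. Since $\vartheta_j^+-\mu_j^+=g-\hat\beta_j^T\xi_S$, this difference has $L^2$ norm at most $\rho+b$.

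The index $\langle x_j,w_{t+1}\rangle$ is independent of $(\vartheta_j^+,\mu_j^+)$. So $\hat p_j$ has mean $p=\mathbb E|\Phi(\vartheta_j^+)-\Phi(\mu_j^+)|$. W.p. at least $1/2$, we have both $|\vartheta_j^+|\le2$ and $|g|\ge\rho/2$. In that case $|\Phi(\vartheta_j^+)-\Phi(\vartheta_j^+-g)|\ge\phi(3)\min(\rho/2,1)$. As $\Phi$ is $1$-Lipschitz,
$$c\min(\rho,1)-b\le p\le\rho+b.$$

By Bernstein's inequality, w.p. $\ge1-n^{-20}$ each of $p$ and $\hat p_j$ is at most twice the other plus $CN^{-1}\log n$. These events complete the definition of $\mathcal E$, and a union bound gives $\mathbb P(\mathcal E)\ge1-n^{-15}$. On $\mathcal E$, for $C_3$ large and before any reset,
$$\min(\rho,1)+b\le s_j^+\le C(\rho+b+N^{-1}\log n).$$
If $s_j^+<1$, this gives $\rho+b\le s_j^+$. Otherwise the reset applies, and $\mathbb E(\vartheta_j^+)^2\le1$. In both cases the new state is valid.

Lastly, $|\gamma^+-\gamma|\le Cr^2$ and $\|\Delta^+\|\le2\|w_{t+1}-w_*\|$. Therefore
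$$\rho^2+b^2\le C\big(\mathcal R(\hat\beta_j)+r^4+\|w_{t+1}-w_*\|^2\big).$$
Combining this with (13) and $\gamma^2\le2$ gives (7). $\square$

*Proof of Theorem 4.* Use Lemma 12 with $\epsilon^2=c/(n\mathcal I\log^4(n\mathcal I))$. Apply Lemma 5 with $\delta=2\epsilon$ and $U=\{1,\dots,m\}$, and recall that $m\le\mathcal I$. For $c$ small, neighboring $n$-sample laws have squared Hellinger distance at most $1/4$. $\square$

*Proof of Lemma 5.* Assume $U$ is nonempty. Let $J=\lceil C\log(m/\delta)\rceil$ and $K=\sqrt{2J}$. Put $t_j=\langle x_j,w^j\rangle$ and $u_j=t_j-\eta_j$. Define
$$Z_j(\tau)=\tau u_j+\mathsf B_j(\tau),$$
where the $\mathsf B_j$ are independent standard Brownian motions. Observe $Z_j$ at times $1,4,\dots,\pi_j$. Here $\pi_j$ is the first time $4^i\le4^J$ with $|Z_j(4^i)|\ge K2^i$, or $4^J$ if there is none. Let $Q_W$ be the joint law of $X$ and these observations.

*The observations nearly determine the labels.* Suppose that $|\mathsf B_j(4^i)|<K2^i$ for all $i\le J$ and that $|u_j|>2K2^{-J}$. Then the boundary is crossed and $\operatorname{sign}Z_j(\pi_j)=y_j$. The density of $u_j$ is at most $1/\sqrt{2\pi}$. So the probability that some label is not recovered is at most
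$$m\big(2(J+1)e^{-J}+2K2^{-J}\big)\le\delta^2.$$
By data processing and the triangle inequality,
$$H(P_W,P_{W'})\le H(Q_W,Q_{W'})+2\sqrt2\,\delta.\tag{14}$$

*Their Fisher information is explicit.* Given $u$, the stopped observations have density $\exp\sum_j(u_jZ_j(\pi_j)-\pi_ju_j^2/2)$ relative to their law at $u=0$. Integrate over $\eta$. As a function of $t$, the result is proportional to the $\mathcal N(t-\mathbb E\eta,\Sigma+\Pi^{-1})$ density at $(Z_j(\pi_j)/\pi_j)_j$.

The log-likelihood thus has Hessian $-(\Sigma+\Pi^{-1})^{-1}$, and the Fisher information for $t$ is $\mathbb E[(\Sigma+\Pi^{-1})^{-1}\mid t]$. Differentiation under the integral is justified because the observations are a function of a nondegenerate Gaussian vector whose mean is affine in $t$.

Given $\eta$, the $\pi_j$ are independent, and $Z_j(4^i)/4^i$ has density at most $1/\sqrt{2\pi}$. Hence $\mathbb P(\pi_j>4^i\mid\eta)\le K2^{-i}$, and so $\mathbb P(\pi_j>x\mid\eta)\le2K/\sqrt x$ for all $x>0$. Lemma 16 gives
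$$\mathbb E[(\Sigma+\Pi^{-1})^{-1}]_{jj}\le CJ^4/\ell_j.$$

*Integration along a path.* Move each $w^j$ to $w'^j$ along a great circle in unit time, at speed at most $2\delta$. Since $\dot w^j\perp w^j$, the variables $\dot t_j=\langle x_j,\dot w^j\rangle$ are centered, mutually independent, and independent of $t$. So the Fisher information along the path is
$$\sum_j\|\dot w^j\|^2\,\mathbb E[(\Sigma+\Pi^{-1})^{-1}]_{jj}\le C\delta^2J^4\sum_{j\in U}1/\ell_j.$$
The Hellinger distance is at most the integral of half the square root of this quantity. The lemma follows from (14) and $\ell_j<1$. $\square$

*Proof of Theorem 6.* Let $\psi_k$ be the orthonormal Hermite polynomials. Put $\Gamma=4\Sigma$ and $u_j=2\langle x_j,w_*\rangle$. Given $X$, the $k$th Hermite coefficient of $y_j$, as a function of $2\eta_j$, is $-2\phi(u_j)\psi_{k-1}(u_j)/\sqrt k$. Let $D_k$ be the diagonal matrix of these coefficients. Then
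$$V=\sum_{k\ge1}D_k\Gamma^{\circ k}D_k,$$
where $\Gamma^{\circ k}$ is the entrywise power. Every term is positive semidefinite. For $k\ge k_0=\lceil\log_2(2m)\rceil$, Gershgorin's theorem gives $\Gamma^{\circ k}\succeq I/2$.

The Hermite recurrences give $(\psi_k^2+\psi_{k-1}^2)'(u)=2u\psi_{k-1}(u)^2$. So $\psi_k^2+\psi_{k-1}^2$ is smallest at zero. There it is at least $c/\sqrt k$, because $\psi_{2l}(0)^2=\binom{2l}l4^{-l}$. Hence $\sum_{k\ge k_0}\psi_{k-1}(u)^2/k\ge c/\sqrt{k_0}$ for every $u$, and
$$V\succeq ck_0^{-1/2}\operatorname{diag}(\phi(u_j)^2).$$
Since $\dot m_j=4\phi(u_j)$, the first claim follows.

For the second, choose $m$ unit vectors in dimension $\lceil C\log m\rceil$ with inner products at most $1/2$ in absolute value. Normalized random sign vectors have this property with positive probability. Let $\Gamma$ be their Gram matrix. Lemma 13 gives $\mathcal I\ge m^2/\sum_j\ell_j\ge cm^2/\log m$. $\square$

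*Proof of Theorem 7.* Let $g_0$, $g=(g_1,\dots,g_p)$ and the $g_j'$ be independent standard normals. For each $l\le p$, take $q$ *helper* labels with $\eta_j=\frac14(g_l+g_j'/q)$. Take also $pq$ *target* labels with
$$\eta_j=\tfrac14\big(g_0+\langle b_j,g\rangle/p\big),\qquad b_j\in\mathbb R^p,\quad\|b_j\|\le2.$$
All variances lie in $[1/16,1/8]$.

*The oracle's information is large.* In (3), set $s_j=1/q$ for helpers and $s_j=1/(pq)$ for targets. Recall that $F_j(s)^2$ is the error in predicting $\eta_j$ from $\eta+\mathcal N(0,\operatorname{diag}s)$.

Averaging the helpers of $l$ estimates $g_l$ with error variance at most $C/q^2$, independently over $l$. So each $\langle b_j,g\rangle/p$, and also their average, is estimated with error variance at most $C/(pq)^2$. Averaging the targets and subtracting then estimates $g_0$ to the same accuracy. Thus $F(s)\le Cs$, and Lemma 13 gives $\mathcal I(\Sigma)\ge cm^2$.

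*It is not available without the $b_j$.* Draw the $b_j$ independently from $\mathcal N(0,I/p)$, and reveal $(g_0,g)$ for all $n$ samples. Let $Z\in\mathbb R^{n\times p}$ collect the vectors $g$. Since $n\le p^2$, w.p. $\ge1-(n+1)e^{-cp}$ we have $\|Z\|\le3p$ and every row of $Z$ has squared length at least $p/2$.

Given the revealed variables, the data of different labels are independent. The $n$ observations of one label form a *single* sample of the model in Lemma 5, with $n$ in place of $m$. Its noise covariance is $\Gamma=I_n/(16q^2)$ for a helper and $\Gamma=ZZ^T/(16p^3)$ for a target.

For the map $F$ of $\Gamma$, (3) gives $F_i(s\mathbf 1)^2\ge\Gamma_{ii}/(1+\|\Gamma\|/s)$. Take $s=1/q$ for helpers and $s=1/p$ for targets. Lemma 13 then gives $\mathcal I(\Gamma)\le Cnp$ in both cases. Summing over labels, two parameters at distance $\delta$ have conditional squared Hellinger distance at most
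$$C\delta^2\log^4(n/\delta)\,nm^2/q.$$

This is at most $1/4$ for $\delta=2\epsilon$ and $\epsilon^2=cq/(nm^2\log^4m)$. The exceptional event for $Z$, and conditioning the prior on all $\|b_j\|\le2$, add at most $C(n+m)e^{-cp}$ to the total variation distance. This is below $1/4$ because $p\ge\sqrt{m/2}$.

Lemma 12, applied to the mixtures over the $b_j$, gives a pair $(w_*,\Sigma)$ with risk at least $cdq/(nm^2\log^4m)$. The theorem follows from $\mathcal I(\Sigma)\ge cm^2$. $\square$

## D Proofs of Claims from Section 3

*Proof of Theorem 8.* Define $\gamma_j$ and $\Delta_j$ separately for each label, and put $\bar\eta_j=\gamma_j\eta_j$. The sample size condition gives
$$\max\{h,\ r^2,\ N^{-1}\log n,\ d/N\}\le\min_j\ell_j.$$
The initialization argument and Lemma 15 apply label by label. In place of (6), Lemma 15 gives
$$\mathbb E\|w_{t+1}^j-w_*^j\|^2\le\kappa ds_j/N.$$

The covariance and calibration arguments are unchanged. To pass from (13) to (7), use the vector with entries $\beta_k\gamma_j/\gamma_k$, and note that $1\le\gamma_k\le\sqrt2$. The parameter term in (7) now contributes at most $\kappa d\lambda_t\ell_j/N\le\kappa\lambda_t\ell_j^2$.

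The recursion in the proof of Theorem 2 therefore gives $\lambda_T\le2\lambda_*$ again. The final error is at most $2\kappa d\lambda_*\ell_j/N+Cn^{-13}$, which proves the upper bound.

For the lower bound, vary only $w^j$. Apply Lemma 5 with $U=\{j\}$, and Lemma 12 with $\epsilon^2=c\ell_j/(n\log^4n)$. $\square$

*Proof of Theorem 9.* Let $q$ be a large integer, $p=q^3$ and $m=1+pq$. Draw $\varepsilon_1,\dots,\varepsilon_p$ independently from $\mathcal N(0,\sigma^2)$. For each $l$, let $q$ labels have noise $\varepsilon_l$, and let $\eta_1=p^{-1/2}\sum_l\varepsilon_l$. Averaging within blocks shows that $F(\mathbf 1/q)\le\mathbf 1/q$. So $\ell_1\le1/q$.

Fix the parameters of all labels other than the first, and put $b=\sqrt{2\log q}$. In a given sample, call block $l$ *hidden* if $\varepsilon_l\in[b,b+1]$ and all its $q$ indices $\langle x_j,w_*^j\rangle$ are below $b$. The latter event has probability at least $1/2$. So blocks are hidden independently, with probability $\rho\ge q^{-1/\sigma^2-o(1)}$. Since $p\rho\ge q^{1-o(1)}$, w.p. $1-o(1)$ each of the $n$ samples has at least $p\rho/2$ hidden blocks.

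Reveal which blocks are hidden, and reveal $\varepsilon_l$ for the other blocks. Together with the features, this determines every label except the first. The hidden $\varepsilon_l$ remain independent Gaussians truncated to $[b,b+1]$, with density at most $Cb$.

A sum of $k$ independent variables with densities at most $K$ has density at most $\sqrt2K/\sqrt k$ [19, Theorem 1.2]. So the conditional density of $\eta_1$ is at most $L=q^{1/(2\sigma^2)+o(1)}$.

Flip each observed $y_{i1}$ independently with probability $n^{-2}$. This changes the data law by at most $1/n$ in total variation. Let $\Psi(t)$ be the resulting conditional probability of a positive label at index $t$. Then $0\le\Psi'\le L$ and $n^{-2}\le\Psi\le1-n^{-2}$. The Fisher information per sample for the angle of $w_*^1$ is
$$\int\frac{\Psi'(t)^2}{\Psi(t)(1-\Psi(t))}\phi(t)\,dt\le L\int_{n^{-2}}^{1-n^{-2}}\frac{dv}{v(1-v)}\le4L\log n.$$
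Lemma 12 with $d=2$ now gives risk at least
$$\frac c{nL\log n}\ge q^{\,1-1/(2\sigma^2)-o(1)}\,\frac{\ell_1}n.$$
The exponent is positive for large $q$ because $\sigma^2>1/2$, and $m=1+q^4$. $\square$
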